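# How far tropical trees can be pruned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loddo and Saiu proved that games over rational tropical algebras admit a sound form of pruning. We determine, up to a polylogarithmic factor, how much *any* pruning can save, for every finite game tree and every such algebra with commutative $\oplus$. Cost is the worst-case number of payoffs read by a bounded-error randomized algorithm that knows the tree. The answer depends on the *breadth* $\kappa$ of the algebra, the greatest length of a product from which no factor can be dropped. If $\kappa$ is infinite, every tree with $N$ leaves costs at least $N/3$. If $\kappa$ is finite, every tree costs at most a polylogarithmic factor more than the win/lose game on the same tree. When $\odot$ is also commutative this factor is $O((\log N)^{\kappa+4})$, and for every $\kappa$ we construct an algebra and trees that require $\Omega((\log N)^{\kappa-1})$.

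## 1 Introduction

A Chess player who has found one refutation of a move does not look for a second. This is the idea behind α-β pruning [2], and it raises two questions: *which* positions may be skipped, and *how many*? For min-max games on uniform trees both have classical answers. On the alternate-turn binary tree with $N$ leaves, Saks and Wigderson [3] showed that $\Theta(N^\gamma)$ expected reads are necessary and sufficient, where $\gamma=\log_2\frac{1+\sqrt{33}}4=0.7537\ldots$ Santha [4] extended the lower bound to algorithms that may err.

Loddo and Saiu [1] studied the first question for *tropical games*, in which the player chooses with an operation $\oplus$ and the opponent accumulates costs with an operation $\odot$. They proved that α-cuts are sound, and that β-cuts return when the dual game is also tropical. They left an asymptotic measure of the savings as future work. Work on partially ordered values [5, 6] likewise concentrates on soundness and experiments.

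We answer the second question for all algorithms and all finite trees, assuming that $\oplus$ is commutative. We count only the payoffs read, and we allow randomization and error probability $1/3$.

Our main contribution is a dichotomy (Section 4). Over an algebra of infinite breadth, no tree can be pruned by more than a constant factor in the worst case. Over an algebra of finite breadth, every tree can be pruned as well as its win/lose game, up to a polylogarithmic factor. The algebra may be infinite and partially ordered, $\odot$ need not commute, and the tree may be arbitrarily unbalanced. Duality turns out to be neither necessary nor sufficient for such savings.

A further contribution is a construction showing that the polylogarithmic factor is unavoidable (Section 5). For commutative algebras of breadth $\kappa$, the best possible exponent of $\log N$ lies between $\kappa-1$ and $\kappa+4$. We also exhibit games on which α-pruning reads every leaf under every move ordering, although $N^{\gamma+o(1)}$ reads suffice.

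The invariant itself is not new. It is the *product breadth* of Lee and Santha [7], who use it to bound the quantum query complexity of a single product in a monoid. That is the closest earlier use of it that we know. A game value is a sum of many overlapping products, and our task is to control their interaction.

## 2 Game syntax, semantics and cost

### 2.1 Syntax

**Definition 1 (Game tree).** A *game tree* $T$ is a finite ordered binary tree whose internal nodes belong either to the player $\mathcal P$ or to the opponent $\mathcal O$. It has $N\ge2$ leaves. We write $T_u$ for the subtree at $u$, and call its number of leaves the *size* of $u$.

Turns need not alternate. Nodes with more children can be split into binary ones by associativity, so nothing is lost. Logarithms are in base 2.

A *frontier* is a set of nodes that meets each root-to-leaf path exactly once. A *prefix* of $T_u$ is a set $S$ of its nodes that contains the parent of each of its members other than $u$. The *boundary* $\partial S$ consists of the nodes outside $S$ whose parent is in $S$.

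**Definition 2 (Width).** Two nodes, neither an ancestor of the other, are *$\mathcal P$-separated* or *$\mathcal O$-separated* according to the owner of their lowest common ancestor. The *width* of a set of nodes is the largest number of pairwise $\mathcal O$-separated nodes in it.

### 2.2 Semantics

**Definition 3 (Rational tropical algebra [1]).** An algebra $\mathcal A=(\mathbb U,\oplus,\odot)$ is *rational tropical* if both operations are associative, with neutral elements $\mathbf 0$ and $\mathbf 1$ respectively, $\odot$ distributes over $\oplus$ on both sides, and $x\oplus(y\odot x\odot z)=x$ for all $x,y,z$.

Except in Remark 2, we assume that $\oplus$ is commutative and that $\mathbb U$ has at least two elements. We write $xy$ for $x\odot y$, and $x\le y$ for $x\oplus y=x$.

The axioms make $\le$ a partial order, with meet $\oplus$, least element $\mathbf 1$ and greatest element $\mathbf 0$. Products are monotone in each factor, so deleting factors never increases a product. If $e$ is idempotent ($ee=e$), any product of elements at most $e$ is at most $e$.

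A *game* assigns a payoff in $\mathbb U$ to each leaf. Values propagate upwards, by $\oplus$ at $\mathcal P$-nodes and by $\odot$ at $\mathcal O$-nodes. A *strategy* starts at the root and keeps one child of each $\mathcal P$-node and both children of each $\mathcal O$-node that it reaches. By distributivity, the game value is the sum, over all strategies, of the left-to-right product of their payoffs. Payoffs in $\{\mathbf 1,\mathbf 0\}$ give the *win/lose game*, with $\mathbf 1$ a win for the player.

### 2.3 Cost

**Definition 4 (Cost).** $R_{\mathcal A}(T)$ is the least $q$ such that some randomized algorithm, knowing $T$ and $\mathcal A$, reads at most $q$ payoffs and returns the value of each game on $T$ with probability at least $2/3$. Computation between reads is free. $R(T)$ is the same quantity for win/lose games.

Clearly $R(T)\le R_{\mathcal A}(T)\le N$.

**Lemma 1 (Sensitivity).** Suppose that in some game on $T$, for each leaf, changing only its payoff can change the game value. Then $R_{\mathcal A}(T)\ge N/3$, and an algorithm that never errs reads every leaf of that game.

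*Proof.* Runs on the original and the changed game coincide until the changed leaf is read. So each leaf is read with probability at least $1/3$, and with probability 1 if no error is allowed. Sum over the leaves. ∎

## 3 Win/lose and min-max pruning

We need a way of comparing subtrees with the whole tree without knowing their costs. Call $r(u)=R(T_u)\ge1$ the *weight* of $u$, and let the weight of a set of nodes be the sum of their weights. Fixing payoffs shows that a child never weighs more than its parent.

The first lemma is a weighted form of a known direct-sum property; see [8] for identical summands.

**Lemma 2 (Direct sum).** There is an absolute constant $C\ge1$ such that any set $X$ of pairwise $\mathcal P$-separated, or pairwise $\mathcal O$-separated, nodes of $T_u$ has weight at most $Cr(u)$. Consequently, the children hanging off a downward path from $u$ have weight at most $2Cr(u)$.

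*Proof.* Give each maximal subtree disjoint from the $T_c$, $c\in X$, the value that is neutral for its parent. Up to negation, the win/lose game on $T_u$ becomes the OR of the games $f_c$ on the $T_c$. By amplification, this OR has an algorithm with error $1/10$ and $O(r(u))$ reads.

Among algorithms for $f_c$ with error at most $1/10$ on all inputs, let $w_c$ be the least possible worst-case expected number of reads on $f_c^{-1}(0)$. Stop an optimal one before it exceeds $10w_c$ reads, and answer 1 in that case. The error is then at most $1/5$, so $r(c)\le10w_c$. By the minimax theorem, some distribution $\nu_c$ on $f_c^{-1}(0)$ forces $w_c$ expected reads from every algorithm of this class.

Run the OR algorithm on the product of the $\nu_c$. If we regard all subtrees but $T_c$ as internal randomness, it computes $f_c$ with error at most $1/10$. Hence it makes at least $r(c)/10$ expected reads in $T_c$. Summing over $c$ proves the first claim.

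For the second, split the children according to the owner of their parent. ∎

**Lemma 3 (Narrow sets are light).** Let $S\subseteq T_u$ have width at most $w$.

1. Every antichain in $S$ has weight at most $Cw\,r(u)$.
2. If $S$ is a prefix of $T_u$, then $\partial S$ has weight at most $2C^2w\,r(u)\log N$.

*Proof.* (1) An antichain of width $w$ splits into $w$ classes of pairwise $\mathcal P$-separated nodes, by induction on the tree. At a $\mathcal P$-node the width is the larger of the two children's widths, and we merge their classes in pairs. At an $\mathcal O$-node the widths add, and we keep the classes apart. Apply Lemma 2 to each class.

(2) For $1\le j\le\log N$, the nodes of $S$ with size in $[2^j,2^{j+1})$ form disjoint downward paths whose top nodes are an antichain. By Lemma 2 and (1), the children hanging off these paths weigh at most $2C^2w\,r(u)$. Every node of $\partial S$ is such a child for some $j$. ∎

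Until the end of Section 4 we use an idealized primitive. A *test* at $u$ chooses a predicate on payoffs and solves, without error, the win/lose game on $T_u$ in which the leaves satisfying the predicate are wins. A test is *charged* $r(u)$, and reading a leaf is charged 1. In a min-max game, two tests compare the value of a node with a given constant.

The next lemma uses random pivots, as do Cleve, Gavinsky and Yonge-Mallo [9] in the quantum setting.

**Lemma 4 (Min-max values).** In a min-max game over any totally ordered set, the value of a node $u$ can be found with expected charge $O(r(u)\log^3N)$.

*Proof.* Let $K=1+2\ln N$, and let $S$ be the prefix of $T_u$ formed by the nodes of weight greater than $r(u)/2K$. By Lemma 2 its width is less than $2CK$. Take as *candidates* the nodes of $\partial S$ and the leaves of $T$ in $S$. They form a frontier of $T_u$, so one of them has the value of $u$. By Lemma 3 they weigh $O(r(u)\log^2N)$.

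Draw a remaining candidate uniformly and find its value $p$, recursively or by reading it. Compare $u$ and all remaining candidates with $p$. Stop if $u$ has value $p$. Otherwise keep the candidates lying strictly on the same side of $p$ as $u$, and repeat.

Fix a candidate with the value of $u$. The $i$-th candidate above or below that value can be drawn only before the fixed one and the $i-1$ intermediate ones. This has probability at most $1/(i+1)$, so there are at most $K$ rounds in expectation.

If the expected charge is at most $Mr(c)$ for all proper descendants $c$, then for $u$ it is at most
$$K\left(\frac{Mr(u)}{2K}+O(r(u)\log^2N)\right).$$
This is at most $Mr(u)$ for a suitable $M=O(\log^3N)$, and induction completes the proof. ∎

## 4 Tropical games

**Definition 5 (Breadth; cf. [7]).** A letter of a word over $\mathbb U$ is *essential* if deleting that occurrence changes the product. A word is *irredundant* if all its letters are essential. The *breadth* $\kappa\ge1$ is the supremum of the lengths of irredundant words.

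Min-max algebras have breadth 1. The min-plus algebra on $\mathbb N\cup\{\infty\}$ has infinite breadth. A finite algebra has finite breadth, because the prefixes of an irredundant word have distinct products.

**Proposition 1 (Infinite breadth).** If $\kappa$ is infinite, every tree carries a game satisfying the hypothesis of Lemma 1.

*Proof.* Give the root an irredundant word $w$ of length at least $N$. A $\mathcal P$-node passes its word to both children. An $\mathcal O$-node cuts its word in two, giving each child at least as many letters as its size. The payoff of a leaf is the product of its word.

Then every node evaluates to the product of its word. Changing one payoff to $\mathbf 1$ makes the game value at most the product of $w$ with a nonempty factor deleted. This is strictly less than the product of $w$. ∎

For the rest of this section's lemmas, $\kappa$ is finite. Deleting inessential letters one at a time shows that every word has a *core*: a subsequence of at most $\kappa$ letters with the same product. By monotonicity, letters outside a core are inessential. Hence, as observed in [7], **every word has at most $\kappa$ essential letters**.

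### 4.1 Saturation

**Definition 6 (Saturation).** The *saturation* of $x$ is $x^\omega=x^\kappa$. The saturation of a node is that of its value.

Intuitively, $x^\omega$ is the cost of paying $x$ arbitrarily often. It is a pessimistic estimate of $x$ that min-max searches can compute.

**Lemma 5 (Saturation).** The element $x^\omega$ is the least idempotent above $x$. The idempotents form a distributive lattice $E$, and $x\mapsto x^\omega$ sends $\oplus$ to its meet and $\odot$ to its join. Moreover,
$$x_1x_2\cdots x_\kappa\ \ge\ x_1^\omega\oplus\cdots\oplus x_\kappa^\omega. \tag{1}$$

*Proof.* The word $x^{\kappa+1}$ has an inessential letter, so $x^{\kappa+1}=x^\kappa$. The first claim follows.

Expand $(x\oplus y)^\omega=(x\oplus y)^{2\kappa}$. Each term contains $\kappa$ copies of $x$ or of $y$, so $(x\oplus y)^\omega\ge x^\omega\oplus y^\omega$. The reverse inequality is monotonicity. An idempotent is above $xy$ exactly when it is above both $x^\omega$ and $y^\omega$. So $E$ is a lattice and a homomorphic image of $\mathcal A$, from which it inherits distributivity.

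Finally, $x_1\cdots x_\kappa\ge(x_1\oplus\cdots\oplus x_\kappa)^\kappa$, which gives (1). ∎

**Lemma 6 (Computing saturations).** The saturation of a node $u$ can be found with expected charge $O(\kappa\,r(u)\log^3N)$.

*Proof.* We use two classical facts. Distinct elements of a distributive lattice are separated by a prime ideal [11]. A poset, finite or not, with no antichain of size $\kappa+1$ is a union of $\kappa$ chains [10].

Suppose $Q_0,\dots,Q_\kappa$ are pairwise incomparable prime ideals of $E$. Choose $e_{ij}\in Q_j\setminus Q_i$, and put $e_i=\bigoplus_{j\ne i}e_{ij}$. Then $e_i$ lies in every $Q_j$ except $Q_i$. The saturation of $e_0\cdots e_\kappa$ lies outside $Q_i$, but enters $Q_i$ when $e_i$ is deleted. So this word is irredundant, which is impossible.

Hence the prime ideals form at most $\kappa$ chains. For such a chain $\mathcal C$, put $h(x)=\{Q\in\mathcal C:x^\omega\notin Q\}$. These sets are totally ordered by inclusion, and $h$ sends $\oplus$ to min and $\odot$ to max. Lemma 4 therefore computes the image under $h$ of the value of $u$. The images for all chains determine its saturation. ∎

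Call $D\subseteq\mathbb U$ *prime* when $x\oplus y\in D$ holds exactly if $x\in D$ or $y\in D$. Prime sets are downward closed, and every set $\{x:x\not\ge t\}$ is prime. If $D$ is prime, so is $\{x:pxq\in D\}$.

The following lemma is needed only when $\odot$ does not commute.

**Lemma 7 (Pumping).** Let $D$ be prime and $w_1\cdots w_n\in D$. One can mark fewer than $\kappa^\kappa$ letters so that the product stays in $D$ when every maximal run of unmarked letters is replaced by its saturation.

*Proof.* We first prove a claim, valid for any prime $D$: *if $z_1\cdots z_m\in D$, but saturating any single $z_i$ takes the product out of $D$, then $m<\kappa^\kappa$.*

Choose a core of the word with $z_i$ saturated. It must use position $i$. Let $J_i$ be the set of its other positions, so that $|J_i|\le\kappa-1$. We show by induction on $s$ that an interval $I$ with $|J_i\cap I|\le s$ for all $i\in I$ has length less than $\kappa^{s+1}$.

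Suppose not, and cut $I$ into $\kappa$ intervals $I_h$ of length at least $\kappa^s$, with products $Z_h$. Let $p$ and $q$ be the products before and after $I$. By (1) and primality, $pZ_h^\omega q\in D$ for some $h$. For each $i\in I_h$, the set $J_i$ must meet $I\setminus I_h$, since otherwise its core would have product at most $pZ_h^\omega q$. For $s=0$ this is a contradiction. For $s>0$ it makes $I_h$ contradict the induction hypothesis. Taking $s=\kappa-1$ proves the claim.

Now mark greedily from the left. Suppose $z_1\cdots z_i\,w_{c+1}\cdots w_n\in D$, starting with $i=c=0$. Take the least $c'>c$ such that
$$z_1\cdots z_i\,(w_{c+1}\cdots w_{c'})^\omega\,w_{c'+1}\cdots w_n\notin D. \tag{2}$$
Mark $w_{c'}$, put $z_{i+1}=(w_{c+1}\cdots w_{c'-1})^\omega w_{c'}$, and continue from $c'$. Minimality of $c'$ preserves the supposition.

When no $c'$ exists we have $z_1\cdots z_mz_*\in D$, where $z_*$ is the saturation of the remaining run. Saturating any $z_i$ in this product gives at least the corresponding product (2), and so leaves $D$. Apply the claim to the prime set $\{x:xz_*\in D\}$. ∎

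### 4.2 Pivotal nodes

Fix a frontier $F$ and an idempotent $e(c)$ for each $c\in F$. A labelling $x:F\to\mathbb U$ is *admissible* if $x(c)^\omega=e(c)$ throughout $F$. Propagate $x$ upwards in $\mathcal A$, and $e$ upwards in $E$. By Lemma 5, $x(n)^\omega=e(n)$ at every node above $F$ as well.

**Definition 7 (Pivotal node).** A node $\ell\in F$ is *pivotal* if, in some admissible labelling, replacing $x(\ell)$ by $e(\ell)$ changes the value of the root.

A node that is not pivotal needs no further search, since its saturation can stand in for its value. We shall show that the pivotal nodes have small total weight.

For each pivotal $\ell$, fix a witness $x$, and let $y$ be the admissible labelling obtained by the replacement. Let
$$D=\{z:z\not\ge y(\mathrm{root})\}.$$
This set is prime and contains $x(\mathrm{root})$.

Let $n_0,\dots,n_m=\ell$ be the path from the root, and call the move to $n_j$ *step* $j$. If $n_{j-1}$ is an $\mathcal O$-node, let $a_j$ and $b_j$ be the $x$-values of the left and right sibling of $n_j$, a missing sibling counting as $\mathbf 1$. Otherwise let $a_j=b_j=\mathbf 1$. Put $A_j=a_1\cdots a_j$ and $B_j=b_j\cdots b_1$. Then
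$$A_m\,x(\ell)\,B_m\in D,\qquad A_j\,y(n_j)\,B_j\notin D\quad(0\le j\le m). \tag{3}$$
The second statement holds because $y(\mathrm{root})\le A_jy(n_j)B_j$. For the first, distributivity writes the root value as $Z\oplus A_mzB_m$, where $z$ is the label of $\ell$ and $Z$ does not depend on $z$. We have $Z\ge y(\mathrm{root})$, so $Z\notin D$, and primality applies.

**Definition 8 (Calm stretch).** For $s\le t$, the stretch of this path from $n_s$ to $n_t$ is *calm* if
$$A_s\,(a_{s+1}\cdots a_t)^\omega\,(b_t\cdots b_{s+1})^\omega\,B_s\in D. \tag{4}$$

Empty stretches are calm by (3), and decreasing $t$ preserves calmness. Put
$$g=\kappa-1\ \text{ if }\odot\text{ is commutative},\qquad g=\kappa^\kappa-1\ \text{ otherwise}.$$

**Lemma 8 (Few breaks).** The path to a pivotal node has a set of at most $g$ steps, called *breaks*, such that every stretch without a break is calm.

*Proof.* In general, apply Lemma 7 to $a_1\cdots a_mb_m\cdots b_1$, which lies in $D$ by (3). Call $j$ a break if $a_j$ or $b_j$ is marked. In a stretch without breaks, the letters $a_{s+1},\dots,a_t$ lie in one unmarked run, and so do $b_t,\dots,b_{s+1}$. Group the factors of (4) by runs. Each group is at most the saturation of its run, so (4) is at most the pumped product and lies in $D$.

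If $\odot$ is commutative, consider the word with letters $a_1b_1,\dots,a_mb_m,x(\ell)$, whose product $w$ lies in $D$. Fix a core. Every letter $z$ outside it satisfies $wz=w$, and hence $wz^\omega=w$. The core must contain $x(\ell)$, since otherwise $A_me(\ell)B_m\le w\,e(\ell)=w$ would contradict (3). Let the breaks be the at most $\kappa-1$ steps in the core. For a stretch without breaks, (4) is at most $w\prod_{s<j\le t}(a_jb_j)^\omega=w$. ∎

For a node $u$, let $S(u)$ be the set of nodes $n$ such that the stretch from $u$ to $n$ is calm on the path to *some* pivotal node. This is a prefix of $T_u$, possibly empty.

Different members of $S(u)$ have unrelated witnesses and unrelated sets $D$. The key step is to build a single word in which they all become essential letters.

**Lemma 9 (Calm stretches are narrow).** $S(u)$ has width at most $\kappa$.

*Proof.* Let $c_1,\dots,c_k\in S(u)$ be pairwise $\mathcal O$-separated. The union $\tau$ of the paths from $u$ to these nodes branches only at $\mathcal O$-nodes. Extend $\tau$ by adding the missing child of each of its internal $\mathcal O$-nodes. All nodes of the extended tree lie in or above $F$.

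For such a node $n$, let $\mu(n)$ be the sum of $e$ along the path from $u$ to $n$, ends included. Let $W(n)$ be the left-to-right product of $\mu$ over the leaves of the extended tree at or below $n$.

We claim that every admissible $y$ satisfies $W(n)\ge\mu(n)\oplus y(n)$. The argument resembles the insertion property of [1]. The claim is clear at the leaves. For a child $c$ of $n$, we have $\mu(c)\oplus y(c)=\mu(n)\oplus y(c)$ because $y(c)\le e(c)$. At a $\mathcal P$-node this suffices, since $y(n)\le y(c)$. At an $\mathcal O$-node with children $c,c'$,
$$W(n)\ \ge\ (\mu(n)\oplus y(c))\,(\mu(n)\oplus y(c'))\ \ge\ \mu(n)\oplus y(c)y(c').$$
This proves the claim. Since $\mu(u)=e(u)\ge y(u)$, it gives $W(u)\ge y(u)$.

Fix $i$, and take the witness for which the stretch from $u=n_s$ to $c_i=n_t$ is calm. By (3), $A_sW(u)B_s\notin D$.

Each letter of $W(u)$ to the left of $\mu(c_i)$ comes from a node at or below the left sibling at some $\mathcal O$-step $j$ with $s<j\le t$. That letter is at most $a_j^\omega$. So the product of all these letters is at most $(a_{s+1}\cdots a_t)^\omega$. Symmetrically, the letters to the right have product at most $(b_t\cdots b_{s+1})^\omega$. By (4), deleting $\mu(c_i)$ brings $A_sW(u)B_s$ into $D$.

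Thus every $\mu(c_i)$ is essential in the word defining $W(u)$. This word does not depend on $i$, so $k\le\kappa$. ∎

**Proposition 2 (Pivotal nodes are light).** For every $F$ and $e$, the pivotal nodes have weight $O_\kappa(R(T)\log^gN)$.

*Proof.* Put $X_0=\{\mathrm{root}\}$ and $X_{i+1}=\bigcup_{u\in X_i}\partial S(u)$. By Lemmas 3 and 9, $X_i$ weighs at most $(2C^2\kappa\log N)^iR(T)$.

Follow the path to a pivotal node $\ell$ from a node $u\in X_i$ on it. Either $\ell\in S(u)$, or the path leaves $S(u)$ at a node of $X_{i+1}$. In the second case the stretch just travelled is not calm, so it contains a break. By Lemma 8, $\ell\in S(u)$ for some $u\in X_0\cup\dots\cup X_g$.

The pivotal nodes in each $S(u)$ form an antichain, of weight at most $C\kappa\,r(u)$ by Lemma 3. Sum over $u$. ∎

### 4.3 Pruning by saturation

**Theorem 1 (Dichotomy).** Let $\mathcal A$ be a rational tropical algebra of breadth $\kappa$, with commutative $\oplus$ and at least two elements. Let $T$ be any game tree with $N\ge2$ leaves.

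1. If $\kappa$ is infinite, then $R_{\mathcal A}(T)\ge N/3$, and there is a game on $T$ in which every algorithm that never errs reads all the leaves.
2. If $\kappa$ is finite, then
$$R(T)\ \le\ R_{\mathcal A}(T)\ \le\ c_\kappa\,R(T)\,(\log N)^{g+5}.$$
Here $c_\kappa$ depends only on $\kappa$, and $g+5$ equals $\kappa+4$ for commutative $\odot$ and $\kappa^\kappa+4$ otherwise.

*Proof.* Part 1 is Proposition 1 with Lemma 1. For part 2, let $J=\lceil\log N\rceil$, and let $F_j$ be the frontier of maximal nodes of size at most $2^{J-j}$. Thus $F_0$ is the root and $F_J$ is the set of leaves.

We maintain a modified game with the same value as the original. A frontier node is *open* if its payoffs are unmodified, and *closed* if they have all been replaced by one known idempotent. The root starts open, and nodes inherit their status from the previous frontier. At stage $j<J$ we do the following.

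- Compute the saturations of the open nodes of $F_j$ by Lemma 6. Those of the closed nodes are known. Together they define $e$ on $F_j$.
- Close each open node $c$ that is not pivotal, replacing all its payoffs by $e(c)$.

The current values on $F_j$ form an admissible labelling. Closing nodes one at a time therefore preserves admissibility and the game value. At stage $J$ we read the open leaves and evaluate the modified game.

After stage $j$, the open nodes weigh $O_\kappa(R(T)\log^gN)$ by Proposition 2. Below a node $u\in F_j$, the nodes of $F_{j+1}$ are either $u$ itself or the children hanging off one path. So passing to $F_{j+1}$ multiplies this weight by at most $2C$. Summing over the stages, the expected charge is at most some $Q=O_\kappa(R(T)\log^{g+4}N)$.

It remains to implement the tests. If $Q\ge N$, read everything. Otherwise abort before the charge exceeds $6Q$, which for exact tests happens with probability at most $1/6$. Perform a test at $u$ by a majority vote of $O(\log N)$ runs of an optimal algorithm for $T_u$, so that it errs with probability at most $1/(36Q)$. There are at most $6Q$ tests. The total error is therefore at most $1/3$, and there are $O(Q\log N)$ reads. ∎

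On uniform alternate-turn binary trees, $R(T)=\Theta(N^\gamma)$ by [3, 4]. So no algebra has an intermediate exponent.

**Corollary 1 (Two exponents).** Under the hypotheses of Theorem 1, uniform alternate-turn binary trees cost $\Theta(N)$ if $\kappa$ is infinite, and $N^{\gamma+o(1)}$ if $\kappa$ is finite.

**Remark 1 (Duality).** The subsets of an infinite set, with $\oplus=\cap$ and $\odot=\cup$, are bi-tropical in the sense of [1], so both α-cuts and β-cuts are sound. Yet singletons form arbitrarily long irredundant words, so part 1 applies. Conversely, the algebra of Section 5.2 has breadth 2 and is not bi-tropical, since its $\odot$ is not idempotent.

**Remark 2 (Commutativity of $\oplus$ is needed).** Take the integers with $\odot=+$, adjoin an absorbing element $\mathbf 0$, and let $x\oplus y$ be $x$ unless $x=\mathbf 0$, in which case it is $y$. This algebra is rational and has infinite breadth. A game value is just the product along the leftmost strategy avoiding $\mathbf 0$, if there is one. On the uniform tree with $4^d$ leaves, error-free win/lose searches find it at expected cost $t_d\le2t_{d-1}+O(4^{\gamma d})$, which is $O(N^\gamma)$.

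## 5 Two families of hard games

### 5.1 The price of breadth

We now show that the exponent in Theorem 1 must grow with the breadth. Fix $k\ge1$.

**Syntax.** Define trees $G(i,s)$ recursively. $G(0,s)$ is a leaf. For $i\ge1$, form the *trunk*
$$\mathcal P\bigl(\text{leaf},\ \mathcal P(G(i-1,s),G(i-1,s))\bigr),$$
and call its first child the *exit*. If $i\ge2$ and $s\ge1$, let
$$G(i,s)=\mathcal O(\text{trunk},\ G(i-2,s-1)).$$
The second child is a *side tree*, attached by a *side edge*. Otherwise let $G(i,s)$ be the trunk. No downward path has more than $s$ side edges.

**Lemma 10 (Cheap win/lose games).** For fixed $s$ and $i\to\infty$, the tree $G(i,s)$ has $N=\Theta(2^ii^s)$ leaves and $R(G(i,s))=O(2^i)$.

*Proof.* Let $\nu(i,s)$ be the size divided by $2^i$. Then $1\le\nu(i,0)<2$. For $i\ge2$ and $s\ge1$,
$$\nu(i,s)=\nu(i-1,s)+2^{-i}+\tfrac14\nu(i-2,s-1).$$
Induction on $s$ gives $\nu(i,s)=\Theta(i^s)$.

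To solve the win/lose game, read the exit and then the two copies in random order, stopping as soon as the trunk is won. Search the side tree only if the trunk is won. By induction the expected cost is at most $t_i=2^{i+1}-1$. Indeed, a lost trunk costs at most $1+2t_{i-1}=t_i$. A won trunk and its side tree cost at most $1+\frac32t_{i-1}+t_{i-2}<t_i$. Markov's inequality turns this into a bound on $R$. ∎

**Semantics.** Take infinitely many *tokens* at each *level* $1,2,\dots$. The *wall* of a finite multiset $m$ of tokens is the highest level $c$ such that $m$ has two tokens of level $c$, or at least $k$ tokens of level at least $c$. It is 0 if there is no such level.

The *profile* of $m$ shows $\blacksquare$ at all levels up to the wall. At each higher level it shows the token of $m$ there, or a blank if there is none. Order the symbols by blank $<$ token $<\blacksquare$, with distinct tokens incomparable. Write $m\preceq m'$ if their profiles agree, or if $m$ has the smaller symbol at the highest level where they differ. This is a preorder in which the empty multiset is least.

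Let $\mathcal A_k$ consist of the upward closed sets of multisets. Its $\oplus$ is union, and $X\odot Y$ is the upward closure of $\{m+m':m\in X,\ m'\in Y\}$.

**Lemma 11 (The algebra).** $\mathcal A_k$ is a commutative rational tropical algebra of breadth $k$.

*Proof.* We first check that $m\preceq m'$ implies $m+z\preceq m'+z$ for any token $z$. The profile of $m+z$ at levels $\ge c$ depends only on $z$ and on the profile of $m$ at those levels. So we may suppose the profiles of $m$ and $m'$ first differ at level $c$, and then the new profiles agree above $c$.

If $m'+z$ shows $\blacksquare$ at $c$, then either $m+z$ shows a smaller symbol there or the new profiles agree entirely. Otherwise $m'$ shows a token at $c$, $m$ is blank there, and $z$ has another level. In that case $m+z$ is blank at $c$ and $m'+z$ is not. This proves compatibility. The axioms follow, with $\mathbf 0=\emptyset$ and $\mathbf 1$ the set of all multisets. Rationality holds because $m\preceq m+m'$.

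The upward closures of $k$ tokens of distinct levels form an irredundant word, since deleting one removes the wall.

Conversely, take $X_1,\dots,X_{k+1}$. If one is empty, the others are inessential. Otherwise choose a multiset $m$ in $X_1\cup\dots\cup X_{k+1}$ whose top level $c$ is as low as possible, and say $m\in X_{k+1}$. If $m$ is empty, then $X_{k+1}=\mathbf 1$. If not, every sum $m_1+\dots+m_k$ with $m_i\in X_i$ has its wall at level at least $c$, and adding $m$ leaves its profile unchanged. In both cases $X_{k+1}$ is inessential. Prefixes of irredundant words are irredundant, so the breadth is $k$. ∎

**Theorem 2 (Logarithmic factors are necessary).** For every fixed $k\ge1$, the trees $T=G(i,k-1)$ satisfy $R_{\mathcal A_k}(T)\ge N/3$, and hence
$$R_{\mathcal A_k}(T)=\Omega\bigl(R(T)\,(\log N)^{k-1}\bigr).$$

*Proof.* Removing the side edges splits $T$ into *blocks*. A strategy that enters a block contains exactly one leaf of it.

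Give the blocks distinct levels recursively. First number the side trees of the root block, one after another in order of nondecreasing depth, and then number the root block. This has two consequences.

- (a) A block has a higher level than everything in its side trees.
- (b) Of two side trees attached along one path in a block, all levels in the deeper one exceed all levels in the other.

Give each leaf a fresh token at the level of its block, and let its payoff be the upward closure of that token. The game value is the upward closure of the token sets of the strategies.

Fix a leaf $\ell$, whose path crosses blocks $\beta_0,\dots,\beta_t$, where $t\le k-1$. For $h<t$, the path leaves $\beta_h$ at an $\mathcal O$-node; let $z_h$ be the token at the exit of that node's trunk. Let $z_t$ be the token of $\ell$. For $h\le t$ we have:

> (∗) A strategy containing $z_0,\dots,z_{h-1}$ enters $\beta_h$. Its $h+1$ highest tokens are $z_0,\dots,z_{h-1}$ and a token of $\beta_h$.

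Indeed, a strategy containing $z_j$ enters the side tree of $\beta_j$ that leads to $\ell$, and no deeper side tree of $\beta_j$. So (∗) follows from (a) and (b) by induction.

Take a strategy containing $z_0,\dots,z_t$, and let $m$ be its token set without $z_t$. If the payoff of $\ell$ is changed to $\mathbf 1$, then $m$ belongs to the game value. We show that it did not before.

Suppose that $m'\preceq m$ for the token set $m'$ of some strategy, and assume inductively that $m'$ contains $z_0,\dots,z_{h-1}$. By (∗), the two profiles agree above the level of $\beta_h$, and $m'$ is not blank at that level. For $h<t$, the profile of $m$ shows $z_h$ there, because $h+1<k$. This forces $m'$ to contain $z_h$. For $h=t$, the profile of $m$ is blank there, a contradiction.

So changing the payoff of any one leaf to $\mathbf 1$ changes the game value. Lemmas 1 and 10 finish the proof. ∎

### 5.2 A game that defeats α-pruning

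The procedure `tropical` of [1] carries a threshold $\alpha$. At a $\mathcal P$-node it starts from $v=\alpha$, calls each child with threshold $v$, and adds the result to $v$ with $\oplus$. At an $\mathcal O$-node it calls the children with threshold $\alpha$ and multiplies the results, stopping once the partial product $v$ satisfies $\alpha\oplus v=\alpha$.

Let costs be pairs $(a,b)$ of natural numbers with $a\ge b$, ordered lexicographically, together with an absorbing greatest element $\infty$. Let $\oplus$ be the minimum, and let $\odot$ keep the two largest of the four entries. Lexicographic comparison of decreasing lists is preserved by inserting common entries and, weakly, by truncation. So this is a commutative rational tropical algebra, and its breadth is 2.

**Proposition 3 (α-pruning can miss all the savings).** Over this algebra, the uniform alternate-turn binary tree with $N=4^d$ leaves costs $N^{\gamma+o(1)}$. Yet it carries a game in which `tropical`, started with $\alpha=\infty$, reads all $N$ leaves under every move ordering.

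*Proof.* The first claim is Corollary 1. Give the root the value $(d,d)$. A $\mathcal P$-node passes its value to both children. An $\mathcal O$-node of value $(a,b)$ gives its children $(a,b-1)$ and $(b,b-1)$. These have product $(a,b)$, and both are strictly smaller than it.

By induction, a call on a node of value $x$ with $\alpha\ge x$ reads the whole subtree and returns $x$. At a $\mathcal P$-node, both children receive a threshold at least $x$. At an $\mathcal O$-node, whichever child comes first returns a value strictly below $\alpha$, so no cut occurs. ∎

## 6 Conclusions and future work

When $\oplus$ is commutative, breadth decides how far tropical trees can be pruned in the worst case. Infinite breadth leaves at most a constant factor to gain on any tree. Finite breadth recovers the savings of the win/lose game on every tree, up to a polylogarithmic factor that cannot in general be removed.

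For commutative $\odot$, our bounds on the exponent of $\log N$ differ by five. For non-commutative $\odot$, we do not know whether the exponent can be made polynomial in $\kappa$. Remark 2 shows that a non-commutative $\oplus$ calls for a different invariant.

Our algorithm economizes on reads only. It uses optimal win/lose solvers and decides pivotality at no charge. Making it time-efficient for concrete algebras, and extending it to trees discovered during the search, remain open.
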